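# Comparing hop-based critical node formulations through their least solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance-based critical node problem asks which nodes to delete, within a budget, so that few pairs of nodes stay within distance $k$ of each other. Salemi and Buchanan (2022) proved that, under hop-based distances, the LP relaxations of the thin, path-like, and recursive formulations have the same partial dominant after projection onto their common variables. The three LP bounds therefore agree when connection costs are nonnegative. The original proof closes a cycle of three inclusions with the help of eight lemmas. We give a self-contained proof of the full theorem that uses one elementary lemma about walks. Once the deletion variables are fixed, each relaxation has a componentwise least solution, and the three least solutions agree on the variables they share.

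*Key words:* critical node; hop constraint; LP relaxation; partial dominant; least element

## 1. Introduction

Integer programs that look very different can give the same LP bound. One example comes from the distance-based critical node problem (DCNP), in which vertices are deleted from a graph, subject to a budget, to minimize the total cost of the pairs still joined by a path of length at most $k$. The *recursive* formulation of Veremyev et al. (2015) tracks distances one hop at a time. Salemi and Buchanan (2022) added a *path-like* formulation, which has a variable for each minimal vertex set that keeps a pair close, and a *thin* formulation, which has a constraint for each such set. Their Theorem 2 says that, under hop-based distances, all three have the same projected partial dominant.

A small example suggests why. Take the cycle 1-2-3-4-1 with $k=2$, and delete its vertices fractionally, in amounts $y=(0.1,0.2,0.1,0.5)$. Let $x_{13}$ be the variable recording whether vertices 1 and 3 remain close. The cheapest short route between them is 1-2-3, of total weight $0.4$, and the thin formulation imposes $x_{13}\ge 1-0.4$ directly. The path-like formulation passes this bound through a variable for the route. The recursive formulation reaches it in two steps, as $(1-0.2-0.1)-0.1$. Each formulation is computing the same cheapest walk.

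In this paper, we turn this observation into a proof. For each fixed $y$, we write down one point and show that it is the least solution of all three relaxations. No feasible point has to be converted from one formulation to another, and no inequality description of a partial dominant has to be derived beforehand.

**Outline.** Section 2 states the formulations and reviews the earlier proof, including the ingredients we take from it. Section 3 contains the whole of our proof. Section 4 concludes.

## 2. Background and Related Work

The definitions and formulations below are those of Salemi and Buchanan (2022), with the constraints reordered.

### 2.1. Notation and Terminology

An instance consists of a finite simple graph $G=(V,E)$, an integer $k\ge1$, deletion costs $a_v$, a budget $b$, and connection costs $c_{ij}$. Distances are *hop-based*, meaning that the length of a path or walk is its number of edges. A walk may repeat vertices. The letters $i$ and $j$ always denote distinct vertices, and $ij$ abbreviates $\{i,j\}$. The neighborhood of $i$ is $N(i)$, and $E^k$ is the set of pairs $ij$ with $\operatorname{dist}_G(i,j)\le k$. We write $y(C):=\sum_{v\in C}y_v$ and $\alpha^+:=\max\{0,\alpha\}$. A maximum over the empty set is zero.

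**Definition 1 (connector).** A set $C\subseteq V$ is a *length-$k$ $i,j$-connector* if it contains all vertices of some $i,j$-path of length at most $k$.

**Definition 2 (separator).** A set $S\subseteq V$ is a *length-$k$ $i,j$-separator* if it contains a vertex, possibly $i$ or $j$, of every $i,j$-path of length at most $k$.

The inclusion-minimal connectors and separators form the families $C^k_{ij}$ and $S^k_{ij}$, and $\mathcal C:=\bigcup_{ij\in E^k}C^k_{ij}$. By definition, every separator for a pair meets every connector for that pair.

### 2.2. The Three Formulations

Each formulation minimizes $\sum_{ij\in E^k}c_{ij}x_{ij}$. The variable $y_v$ indicates that $v$ is deleted, and $x_{ij}$ indicates that $i$ and $j$ remain within distance $k$. In the LP relaxations, all variables lie in $[0,1]$, and $y$ belongs to

$$Y:=\Big\{y\in[0,1]^V \;\Big|\; \sum_{v\in V}a_vy_v\le b\Big\}.$$

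The recursive relaxation $\mathrm R$ has a further variable $u^s_{ij}$ for each ordered pair $(i,j)$ and each $s\in\{1,\dots,k\}$. Its constraints are

$$
\begin{aligned}
u^1_{ij}&\ge 1-y_i-y_j && \forall\, ij\in E && \text{(1a)}\\
u^s_{ij}&=u^1_{ij} && \forall\, ij\in E,\ s\ge2 && \text{(1b)}\\
u^s_{ij}&\ge u^{s-1}_{tj}-y_i && \forall\, ij\notin E,\ t\in N(i),\ s\ge 2 && \text{(1c)}\\
u^s_{ij}&=u^s_{ji} && \forall\, i,j,s && \text{(1d)}\\
x_{ij}&=u^k_{ij} && \forall\, ij\in E^k && \text{(1e)}\\
u^s_{ij}&\le 1-y_i && \forall\, i,j,s && \text{(1f)}\\
u^s_{ij}&\le \sum_{t\in N(i)}u^{s-1}_{tj} && \forall\, ij\notin E,\ s\ge2. && \text{(1g)}
\end{aligned}
$$

The path-like relaxation $\mathrm{PATH}$ has a further variable $z_C$ for each $C\in\mathcal C$. Its constraints are

$$
\begin{aligned}
z_C&\ge 1-y(C) && \forall\, C\in\mathcal C && \text{(2a)}\\
x_{ij}&\ge z_C && \forall\, ij\in E^k,\ C\in C^k_{ij} && \text{(2b)}\\
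z_C&\le 1-y_v && \forall\, C\in\mathcal C,\ v\in C && \text{(2c)}\\
x_{ij}&\le\sum_{C\in C^k_{ij}}z_C && \forall\, ij\in E^k. && \text{(2d)}
\end{aligned}
$$

The thin relaxation $\mathrm{THIN}$ uses only $x$ and $y$. Its constraints are

$$
\begin{aligned}
x_{ij}&\ge 1-y(C) && \forall\, ij\in E^k,\ C\in C^k_{ij} && \text{(3a)}\\
x_{ij}&\le\sum_{v\in S}(1-y_v) && \forall\, ij\in E^k,\ S\in S^k_{ij}. && \text{(3b)}
\end{aligned}
$$

We call (1f), (1g), (2c), (2d), and (3b) the *upper constraints*.

### 2.3. Partial Dominants and the Earlier Proof

**Definition 3 (partial dominant).** For a polyhedron $P$ whose variables include $x$, the *partial dominant* $P^{\uparrow_x}$ consists of all points obtained from a point of $P$ by adding a nonnegative vector to $x$ and leaving the other variables unchanged.

We write $\operatorname{proj}_{x,y}$ for projection onto the variables $(x,y)$. When $c\ge0$, minimizing $c^Tx$ over $P$ gives the same value as minimizing it over $\operatorname{proj}_{x,y}P^{\uparrow_x}$.

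The only earlier proof of the equivalence that we know is that of Salemi and Buchanan (2022), which establishes

$$\mathrm{THIN}^{\uparrow_x}\subseteq\operatorname{proj}_{x,y}\mathrm{PATH}^{\uparrow_x}\subseteq\operatorname{proj}_{x,y}\mathrm R^{\uparrow_x}\subseteq\mathrm{THIN}^{\uparrow_x}.$$

They develop an elimination procedure for partial dominants (their Lemmas 1 and 2) and apply it to each formulation (Lemmas 3, 7, and 9). They show that a minimal connector determines its endpoints (Lemma 4), and use this with a separator counting argument to lift every point of $\mathrm{THIN}$ to $\mathrm{PATH}$ (Lemma 10). They then normalize the $z$ variables (Lemma 8), construct $u$ from $z$, and return to the thin formulation by chaining (1c) along a path.

We use none of those lemmas, but several of our ingredients come from that paper. The vector $\bar z$ below is their normalized $z$. The vector $\bar u$ is the one they construct, although they define it through minimal connectors. Our induction on $s$ plays the role of their chain of inequalities, and they too use the fact that separators meet connectors. Our recursion (5) is a truncated form of the shortest-path recursion of Bellman (1958), which they employ for fractional separation.

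The general method is also familiar. Least elements of polyhedra were studied by Cottle and Veinott (1972). Croella et al. (2026, Section 2.2) compare two models of a different problem, shortest-path interdiction, by fixing the fractional interdiction variables and observing that shortest-path distances are both feasible and extremal.

Our simplification has two parts. First, we use a single point, depending on $y$ alone, as the least solution of all three relaxations. This removes the elimination, lifting, and normalization steps. Second, we define $\bar u$ through walks. Adding a neighbor to the front of a walk always gives a walk, whereas a minimal connector extended in this way may have to be pruned. With walks, one identity gives both the minimality of $\bar u$ and most of its feasibility.

## 3. Formulation Strength

### 3.1. The Least Solution

Fix $y\in Y$. Define the *value* of a vertex set $C$ to be $(1-y(C))^+$, and the *value* of a walk $v_0,\dots,v_r$ to be $(1-y_{v_0}-\dots-y_{v_r})^+$. Let

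$$
\begin{aligned}
\bar z_C&:=\text{the value of } C,\\
\bar x_{ij}&:=\max\{\bar z_C\mid C\in C^k_{ij}\},\\
\bar u^s_{ij}&:=\text{the maximum value of an $i,j$-walk of length at most } s.
\end{aligned}
$$

**Lemma 1.** *Under hop-based distances,*

$$\bar u^k_{ij}=\bar x_{ij}\qquad\forall\, ij\in E^k, \tag{4}$$

*and, for all $i\ne j$ and $s\in\{1,\dots,k\}$,*

$$
\bar u^s_{ij}=\begin{cases}
(1-y_i-y_j)^+ & \text{if } ij\in E,\\
0 & \text{if } ij\notin E,\ s=1,\\
\max_{t\in N(i)}\big(\bar u^{s-1}_{tj}-y_i\big)^+ & \text{if } ij\notin E,\ s\ge2.
\end{cases} \tag{5}
$$

*Proof.* Since $y\ge0$, discarding vertices or repetitions never lowers a value. The vertex set of an $i,j$-walk of length at most $k$ contains a member of $C^k_{ij}$. Conversely, each member of $C^k_{ij}$ contains the vertices of an $i,j$-path of length at most $k$. This gives (4).

If $ij\in E$, the single edge is a best walk, because every $i,j$-walk visits $i$ and $j$. If $ij\notin E$, there is no $i,j$-walk of length at most one. For $s\ge2$, the $i,j$-walks of length at most $s$ are then exactly those formed by placing $i$ in front of a $t,j$-walk of length at most $s-1$, where $t\in N(i)$. This operation changes a value $\alpha$ into $(\alpha-y_i)^+$, which gives (5). □

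### 3.2. Equality of the Partial Dominants

**Theorem 1 (Salemi and Buchanan 2022, Theorem 2).** *Under hop-based distances, every instance of DCNP satisfies*

$$\mathrm{THIN}^{\uparrow_x}=\operatorname{proj}_{x,y}\mathrm{PATH}^{\uparrow_x}=\operatorname{proj}_{x,y}\mathrm R^{\uparrow_x}.$$

*Proof.* All three sets require $y\in Y$, so fix such a $y$. We show that, in each relaxation, every feasible point with this $y$ has $x\ge\bar x$, and some feasible point with this $y$ has $x=\bar x$. By Definition 3, each of the three sets then contains $(x,y)$ exactly when $x\ge\bar x$, which proves the theorem.

*(Every feasible point has $x\ge\bar x$.)* In $\mathrm{THIN}$, this is (3a) together with $x\ge0$. In $\mathrm{PATH}$, (2a) and $z\ge0$ give $z\ge\bar z$, and then (2b) gives $x\ge\bar x$.

In $\mathrm R$, we show $u^s\ge\bar u^s$ by induction on $s$. In the first two cases of (5), the inequality follows from (1a), (1b), and $u\ge0$. In the third case, (1c), $u\ge0$, and the induction hypothesis give

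$$u^s_{ij}\ \ge\ \max_{t\in N(i)}\big(u^{s-1}_{tj}-y_i\big)^+\ \ge\ \max_{t\in N(i)}\big(\bar u^{s-1}_{tj}-y_i\big)^+\ =\ \bar u^s_{ij}.$$

Hence $x\ge\bar x$ by (1e) and (4).

*(The points $(\bar x,y)$, $(\bar x,y,\bar z)$, and $(\bar x,y,\bar u)$ are feasible.)* All values lie in $[0,1]$. Constraints (2a), (2b), and (3a) hold by definition. Constraints (1a)–(1c) and (1e) hold by Lemma 1, and (1d) holds because walks can be reversed. It remains to check the upper constraints.

- A set or walk containing $v$ has value at most $1-y_v$. This gives (1f) and (2c).
- A maximum of nonnegative numbers is at most their sum. This gives (2d). It also gives (1g), because $\bar u^s_{ij}\le\max_{t\in N(i)}\bar u^{s-1}_{tj}$ by the third case of (5).
- For (3b), choose $C\in C^k_{ij}$ attaining $\bar x_{ij}$ and a vertex $w\in C\cap S$. Then $\bar x_{ij}=\bar z_C\le1-y_w\le\sum_{v\in S}(1-y_v)$. □

The following remarks are by-products of the proof and are not needed for it.

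**Remark 1.** The common polyhedron is described by $y\in Y$, $x\ge0$, and (3a), since the last two conditions say exactly that $x\ge\bar x$. The first half of the proof uses no upper constraint, so any of the upper constraints may be dropped without changing the projected partial dominants. Fixing $u^s_{ij}=0$ when $s<\operatorname{dist}_G(i,j)$, as Veremyev et al. (2015) suggest, also changes nothing, because $\bar u$ satisfies these equations.

**Remark 2.** The arguments for $\mathrm{THIN}$ and $\mathrm{PATH}$ use neither Lemma 1 nor the hop-based assumption. Thus $\mathrm{THIN}^{\uparrow_x}=\operatorname{proj}_{x,y}\mathrm{PATH}^{\uparrow_x}$ also holds when path lengths are given by nonnegative edge weights.

## 4. Conclusion

Under hop-based distances, the three DCNP relaxations have the same projected partial dominant for a simple reason. For each fractional deletion vector, their constraints force every $x_{ij}$ up to the value of a best short walk, and the upper constraints allow all of these values at once. The comparison of the full relaxations, which matters when some connection costs are negative, is a separate result of Salemi and Buchanan (2022, Theorem 1). Our proof neither uses nor reproves it.
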